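\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\gc}{\tilde g^{c}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Unconstrained Robust Online Convex Optimization\\ by Restarting Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the regret bounds of Zhang and Cutkosky (2025) for online learning on $\R^d$ with adversarially corrupted gradients. With corruption level $k$ and a known bound $G$ on the true gradients, the regret against every $u$ is $\tilde O(\epsilon G+\|u\|G(\sqrt T+k))$. Without knowledge of $G$, there is an extra term $\tilde O((k+1)(\|u\|^2+G^2))$. Our algorithm runs gradient descent on clipped gradients, and restarts at twice the scale whenever the sum of these gradients becomes long. Both bounds follow from one lemma, which is proved by expanding a square and summing geometric series. No regularizer, base learner or outside result is needed.
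\end{abstract}

\section{Introduction}

We study online convex optimization (OCO) with unreliable feedback. In each round $t=1,\dots,T$, a learner plays $w_t\in\R^d$ and suffers a convex loss $\ell_t(w_t)$. If $g_t$ is a subgradient of $\ell_t$ at $w_t$, the learner's excess loss over a comparator $u$ is at most the \emph{regret}
\[
R_T(u):=\sum_{t=1}^T\langle g_t,w_t-u\rangle .
\]
Suppose $\|g_t\|\le G$. On a domain of diameter $D$, gradient descent has regret $O(DG\sqrt T)$ \citep{zinkevich2003}. On all of $\R^d$, ``parameter-free'' algorithms have regret $\tilde O(\epsilon G+\|u\|G\sqrt T)$ for every $u$ at once, where $\epsilon>0$ is chosen by the user \citep{streeter2012,mcmahan2014,orabona2016}.

Now let the learner see only a corrupted version $\tilde g_t$ of $g_t$, with the total corruption limited to about $k$ rounds' worth. The main theorem of \citet[Theorem 5.1]{zhang2025} gives an algorithm that knows $G$ and guarantees
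\begin{equation}\label{eq:goal}
R_T(u)\le\tilde O\big(\epsilon G+\|u\|G(\sqrt T+k)\big)\qquad\text{for all }u\in\R^d .
\end{equation}
They also give a matching lower bound, and a second algorithm for unknown $G$ (their Theorem 6.1).

Their proof of \eqref{eq:goal} combines a time-varying Huber-type regularizer of degree $\ln T$ \citep{zhang2022} with a composite-loss analysis of parameter-free mirror descent \citep{jacobsen2022}. For unknown $G$ they add a gradient filter, a tracker for the size of the iterates, two schedules of quadratic regularization, and the epigraph reduction of \citet{cutkosky2024}. We know of no other proof of either theorem. Of these ingredients, we will need only the filter, and only for unknown $G$.

The work closest to our method is the reward-doubling algorithm of \citet{streeter2012}, designed for exact gradients. It runs one-dimensional gradient descent and restarts with twice the learning rate once enough reward has been earned. The identity \eqref{eq:square} below and the accounting over epochs are vector versions of their Lemmas 2 and 3. We add two observations. First, when restarts are triggered by the length of the gradient sum, the reward of the completed epochs is proportional to a bound on \emph{all} the iterates, so part of it can pay for the corruption. Second, a trigger that grows with the scale makes the reward quadratic in that bound, which handles unknown $G$.

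Among other related works, \citet{vanerven2021} treat adversarial outliers on bounded domains, while \citet{jun2019}, \citet{vanderhoeven2019} and \citet{zhang2022} treat unbiased noise on unbounded ones. For exact gradients and unknown $G$, the penalty $\|u\|^2+G^2$ is due to \citet{cutkosky2024}; see \citet{zhao2026} and \citet{grandclement2026} for more recent algorithms in that setting.

\paragraph{Contributions and Organization}
We obtain both guarantees of \citet{zhang2025}, under the same assumptions and with the same prior information, using simpler algorithms in place of theirs. Sections~\ref{sec:setup} and~\ref{sec:challenge} describe the model and the difficulty. Section~\ref{sec:restart} gives the algorithm and the lemma. Section~\ref{sec:known} deduces \eqref{eq:goal}, and Section~\ref{sec:unknown} treats unknown $G$. Appendix~\ref{app:sharp}, which neither theorem needs, sharpens the logarithmic factor hidden in \eqref{eq:goal}.

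\section{Notation and Problem Setup}\label{sec:setup}

\paragraph{Notation}
All norms are Euclidean. The symbol $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithmic factors. For a level $h>0$, the \emph{clipped} gradient is the projection of $\tilde g_t$ onto the ball of radius $h$:
\[
\gc_t:=\frac{h\,\tilde g_t}{\max(h,\|\tilde g_t\|)} .
\]

\paragraph{Problem Setup}
The learner observes $\tilde g_t$ after playing $w_t$. It is given $T$ and a number $k\ge0$ such that, for some $G>0$,
\begin{equation}\label{eq:model}
\max_t\|g_t\|\le G\qquad\text{and}\qquad\sum_{t=1}^T\min\big(\|g_t-\tilde g_t\|,\,G\big)\le kG .
\end{equation}
This is the model of \citet{zhang2025}. They also require that at most $k$ rounds have $\|g_t-\tilde g_t\|\ge G$, which follows from \eqref{eq:model}. Our algorithms are deterministic and our bounds hold for all sequences satisfying \eqref{eq:model}, so the adversary may be adaptive.

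\section{The Challenge of Large Iterates}\label{sec:challenge}

Consider $n\le T$ rounds, and let $E:=\sum_{t=1}^n\|g_t-\gc_t\|$ be the total error in the clipped feedback. By Cauchy--Schwarz,
\begin{equation}\label{eq:decomp}
R_n(u)\le\underbrace{\sum_{t=1}^n\langle\gc_t,w_t\rangle}_{\textsc{loss}}
+\|u\|\underbrace{\Big\|\sum_{t=1}^n\gc_t\Big\|}_{\textsc{drift}}
+E\|u\|+E\max_{t\le n}\|w_t\| .
\end{equation}
The last term is the difficult one, because a parameter-free learner must be able to increase $\|w_t\|$ exponentially fast. As \citet{zhang2025} observe, it is enough to produce a negative term of the same size elsewhere in the bound. They get it from a regularizer. We find it in \textsc{loss} itself, by letting the learner use a larger ball only after it has made a proportional profit in the current one.

\section{Robustification through Restarts}\label{sec:restart}

Algorithm~\ref{alg:restart} keeps a radius $D$ and the sum $s$ of the clipped gradients since the last restart. Between restarts, it is gradient descent from the origin with a constant step size. The parameter $\lambda$ is used only in Section~\ref{sec:unknown}; for the proof of \eqref{eq:goal}, set $\lambda=0$ throughout.

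\begin{algorithm}[ht]
\caption{Restarted Gradient Descent}\label{alg:restart}
\begin{algorithmic}[1]
\STATE \textbf{Input:} clipping level $h>0$, threshold $B>0$, initial radius $D_0>0$, slope $\lambda\ge0$.
\STATE \textbf{Initialize:} $s=0$, $D=D_0$.
\FOR{$t=1,2,\dots$}
\STATE Play $w_t=-Ds/(B+\lambda D)$, receive $\tilde g_t$, and set $s\leftarrow s+\gc_t$.
\STATE If $\|s\|\ge B+\lambda D$, restart: set $s\leftarrow0$ and $D\leftarrow2D$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:main}
Run Algorithm~\ref{alg:restart} with $B\ge2h\sqrt T$ for $n\le T$ rounds, and let $D$ be its final radius. For arbitrary $g_t,\tilde g_t$ and every $u\in\R^d$,
\begin{align*}
R_n(u)\le{}&BD_0+\lambda D_0^2+2B\|u\|\log_2\Big(1+\frac{32\|u\|}{D_0}\Big)+12\lambda\|u\|^2+E\|u\|\\
&+\underbrace{\Big(E-\frac B4\Big)D-\frac{\lambda D^2}{12}}_{\textsc{offset}} .
\end{align*}
\end{lemma}

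\begin{proof}
The restarts divide the rounds into epochs $I_0,\dots,I_N$, of which the last is unfinished and may be empty. Epoch $j$ has radius $D_j=2^jD_0$ and threshold $B_j=B+\lambda D_j$, and $D=D_N$. Each of its rounds starts with $\|s\|<B_j$, so $\|w_t\|\le D_j\le D$. Its gradient sum $s_j=\sum_{t\in I_j}\gc_t$ satisfies $\|s_j\|\le B_j+h$, and $\|s_j\|\ge B_j$ if $j<N$.

Summing $-2\langle\gc_t,s\rangle=\|\gc_t\|^2+\|s\|^2-\|s+\gc_t\|^2$ over an epoch gives
\begin{equation}\label{eq:square}
\sum_{t\in I_j}\langle\gc_t,w_t\rangle=\frac{D_j}{2B_j}\Big(\sum_{t\in I_j}\|\gc_t\|^2-\|s_j\|^2\Big).
\end{equation}
Now sum over the epochs, using $D_j/B_j\le D/B$ and $\sum_t\|\gc_t\|^2\le h^2T\le B^2/4$:
\begin{equation}\label{eq:loss}
\textsc{loss}\le\frac{BD}{8}-\frac12\sum_{j<N}D_jB_j
=\frac{BD}{8}-\frac B2(D-D_0)-\frac\lambda6(D^2-D_0^2).
\end{equation}
By the triangle inequality, $\textsc{drift}\le\sum_{j\le N}(B_j+h)\le2B\log_2(2D/D_0)+2\lambda D$. For $u\ne0$, apply $\log_2y\le y$ at $y=D/(16\|u\|)$ to the first term and AM--GM to the second:
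\begin{equation}\label{eq:drift}
\|u\|\cdot\textsc{drift}\le2B\|u\|\log_2\Big(1+\frac{32\|u\|}{D_0}\Big)+\frac{BD}{8}+12\lambda\|u\|^2+\frac{\lambda D^2}{12}.
\end{equation}
This also holds for $u=0$. Substitute \eqref{eq:loss}, \eqref{eq:drift} and $\|w_t\|\le D$ into \eqref{eq:decomp}.
\end{proof}

The final radius may be huge, but it appears only in \textsc{offset}. If we know a bound on $E$, we make \textsc{offset} nonpositive by taking $B\ge4E$. If we do not, we take $\lambda>0$, and then $\textsc{offset}\le3E^2/\lambda$ whatever $D$ is.

\section{Robust Learning with a Known Lipschitz Constant}\label{sec:known}

When $G$ is known, clipping at level $G$ gives a bound on $E$ in advance, and the main theorem follows.

\begin{theorem}\label{thm:known}
Assume \eqref{eq:model} and let $\epsilon>0$. With $h=G$, $B=2G(\sqrt T+4k)$, $D_0=\epsilon G/B$ and $\lambda=0$, Algorithm~\ref{alg:restart} guarantees for every $u\in\R^d$:
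\[
R_T(u)\le\epsilon G+2kG\|u\|+4\|u\|G(\sqrt T+4k)\log_2\Big(1+\frac{64\|u\|(\sqrt T+4k)}{\epsilon}\Big).
\]
In particular, \eqref{eq:goal} holds.
\end{theorem}

\begin{proof}
Clipping is a projection onto a ball of radius $G$ that contains $g_t$, so $\|g_t-\gc_t\|\le\min(\|g_t-\tilde g_t\|,2G)$. By \eqref{eq:model}, $E\le2kG\le B/4$. Hence $\textsc{offset}\le0$, and Lemma~\ref{lem:main} gives the claim.
\end{proof}

As in \citet{zhang2025}, the regret at the origin does not grow with $k$, and corruption up to $k=\sqrt T$ leaves the rate unchanged. Here each update is explicit and takes $O(d)$ time.

The appendix of \citet{zhang2025} carries finer information than their theorem states. There, the $\sqrt T$ term has the form $\|u\|\sqrt{V\log(\cdot)}$, where $V$ is essentially $\sum_t\|\gc_t\|^2$. Appendix~\ref{app:sharp} recovers this form too, again from \eqref{eq:square}.

\section{Robust Learning with an Unknown Lipschitz Constant}\label{sec:unknown}

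Without $G$, we can neither clip at the right level nor choose $B\ge4E$. We address these two problems in turn. Let $\tau>0$ be an arbitrary first guess for $G$, and write $H:=\max(\tau,G)$.

\subsection{Choosing the Clipping Level}

We use the filter of \citet{zhang2025}, which builds on \citet{vanerven2021}. Divide the rounds into \emph{phases}, starting with $h=\tau$. A phase ends as soon as more than $k$ of its rounds have had $\|\tilde g_t\|>h$, and the next phase uses the level $2h$. The corrupted rounds alone cannot end a phase once $h\ge2G$. This gives the following lemma, proved in Appendix~\ref{app:unknown}.

\begin{lemma}\label{lem:phase}
Assume \eqref{eq:model}. In every phase, $h\le4H$, and the sum of $\|g_t-\gc_t\|$ over the phase is at most $10(k+1)H$.
\end{lemma}

\subsection{The Algorithm and Regret Guarantee}

We start a fresh learner in each phase, in the manner of \citet{cutkosky2016}. Following an idea of \citet{cutkosky2024}, we absorb the error of unknown size into a negative quadratic term. Lemma~\ref{lem:main} already supplies such a term when $\lambda>0$, so only a substitution remains. It is carried out in Appendix~\ref{app:unknown}.

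\begin{theorem}\label{thm:unknown}
Assume \eqref{eq:model} and let $\tau,\gamma>0$. In each phase, run a fresh copy of Algorithm~\ref{alg:restart} with that phase's level $h$ and with $B=2h\sqrt T$, $D_0=h/(\gamma\sqrt T)$ and $\lambda=\gamma(k+1)$. Then for every $u\in\R^d$:
\[
R_T(u)\le32\|u\|H\sqrt T\log_2(64T)+(k+1)\Big(17\gamma\|u\|^2+\frac{448H^2}{\gamma}\Big)\log_2\frac{8H}{\tau}.
\]
\end{theorem}

For comparison, Theorem 6.1 of \citet{zhang2025}, with first guess $\tau$ and free parameters $\epsilon,c,\tau_D,\gamma_\alpha,\gamma_\beta>0$, bounds the regret by
\begin{align*}
\tilde O\Big[\,&\|u\|H\sqrt T+\gamma_\alpha(k+1)\|u\|^2+\frac{(k+1)H^2}{\gamma_\alpha}\\
&+\epsilon H+k\tau_DH+k\|u\|H+c(\|u\|+\tau_D)+\gamma_\beta\|u\|^2+\frac{k^2H^2}{\gamma_\beta}\,\Big],
\end{align*}
where $\tilde O$ also hides a logarithm of $H/\tau$. With $\gamma=\gamma_\alpha$, our bound consists of the first line alone, so it implies theirs for every choice of the parameters. Their two corollaries follow from $\gamma=1$ and $\gamma=k+1$, which give the penalties $(k+1)(\|u\|^2+H^2)$ and $(k+1)^2\|u\|^2+H^2$.

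\section{Conclusion}

Restarted gradient descent attains both regret bounds of \citet{zhang2025}. The reason is that each doubling of the radius is paid for in advance, and the accumulated profit covers the damage that corruption can do at the largest radius. Like theirs, our algorithms take $T$ and $k$ as inputs.

\appendix

\section{Proofs for Unknown $G$}\label{app:unknown}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
If $\|\tilde g_t\|>2G$ then $\|g_t-\tilde g_t\|>G$, and by \eqref{eq:model} this happens at most $k$ times. So a level $h\ge2G$ is never doubled. Every level is therefore either $\tau$ or less than $4G$, and $h\le4H$.

It follows that $\|g_t-\gc_t\|\le G+h\le5H$ in every round. A phase has at most $k+1$ rounds with $\|\tilde g_t\|>h$, and they contribute at most $5(k+1)H$. In its other rounds $\gc_t=\tilde g_t$, so
\[
\|g_t-\gc_t\|=\min\big(\|g_t-\tilde g_t\|,5H\big)\le\frac{5H}{G}\min\big(\|g_t-\tilde g_t\|,G\big).
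\]
By \eqref{eq:model}, these rounds contribute at most $5kH$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Apply Lemma~\ref{lem:main} to one phase. By Lemma~\ref{lem:phase}, $h\le4H$ and $E\le10(k+1)H$. Hence
\begin{align*}
BD_0+\lambda D_0^2&=\frac{2h^2}{\gamma}+\frac{(k+1)h^2}{\gamma T}\le\frac{48(k+1)H^2}{\gamma},\\
E\|u\|+\textsc{offset}&\le\lambda\|u\|^2+\frac{E^2}{\lambda}+\frac{3E^2}{\lambda}\le\lambda\|u\|^2+\frac{400(k+1)H^2}{\gamma}.
\end{align*}
For the logarithmic term, put $y=\gamma\|u\|/B$, so that $32\|u\|/D_0=64Ty$. Since $\log_2(1+64Ty)\le\log_2(64T)+2y$,
\[
2B\|u\|\log_2\Big(1+\frac{32\|u\|}{D_0}\Big)\le4\|u\|h\sqrt T\log_2(64T)+4\gamma\|u\|^2 .
\]
Adding the remaining term $12\lambda\|u\|^2$, the regret of the phase is at most
\[
4\|u\|h\sqrt T\log_2(64T)+(k+1)\Big(17\gamma\|u\|^2+\frac{448H^2}{\gamma}\Big).
\]
The levels start at $\tau$, double each time and never exceed $4H$. So there are at most $\log_2(8H/\tau)$ phases, and their levels sum to at most $8H$. Summing over the phases proves the theorem.
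\end{proof}

\section{Sharper Logarithmic Factors for Known $G$}\label{app:sharp}

To obtain the refinement mentioned in Section~\ref{sec:known}, we let the radius shrink as well as grow. We then tune $B$ by adding the iterates of several learners, a device from \citet{cutkosky2019}.

\begin{theorem}\label{thm:sharp}
Assume \eqref{eq:model} with $G$ known, and let $\epsilon>0$. Clip at $h=G$, and let $V=\sum_{t=1}^T\|\gc_t\|^2$ and $\Lambda=\log_2(2+\|u\|(k+1)T^2/\epsilon)$. There is an algorithm using $O(d\log(2T))$ time per round that guarantees for every $u\in\R^d$:
\[
R_T(u)\le\epsilon G+O\big(\|u\|\sqrt{V\Lambda}+\|u\|G(k+1)\Lambda\big).
\]
\end{theorem}

\begin{proof}
\emph{One learner.} Fix $B\ge32(k+1)G$. Run Algorithm~\ref{alg:restart} with $h=G$, $\lambda=0$ and one more rule: if a round causes no doubling, but the sum of $\|\gc_t\|^2$ over the current epoch has reached $B^2/16$, restart with $s\leftarrow0$ and $D\leftarrow D/2$. In the analysis, count the last, unfinished epoch as ending in a halving. If there are $P$ doublings and $Q$ halvings, then $Q\le1+16V/B^2$, and the final radius is $D=2^{P-Q}D_0$.

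Every epoch has $\sum_{t\in I_j}\|\gc_t\|^2\le B^2/16+G^2\le B^2/8$. As in Theorem~\ref{thm:known}, $E\le2kG\le B/16$. Let $D_j$ be the radius of epoch $j$, so that $\|w_t\|\le D_j$ in that epoch. Then \eqref{eq:square} gives
\[
\sum_{t\in I_j}\langle g_t,w_t\rangle\le\frac{BD_j}{8}-\frac{D_j\|s_j\|^2}{2B}\le\frac B4(D_j-D_{j+1}),
\]
because either $D_{j+1}=D_j/2$, or $D_{j+1}=2D_j$ and $\|s_j\|\ge B$. Hence $\sum_t\langle g_t,w_t\rangle\le B(D_0-D)/4$.

The sum of the true gradients in one epoch has norm at most $B+G+E\le2B$. Hence $\|\sum_tg_t\|\le2B(P+Q)=2B\log_2(D/D_0)+4BQ$. Using $\log_2y\le y$ at $y=D/(8\|u\|)$ when $u\neq0$, we obtain for every $u$
\begin{equation}\label{eq:one}
R_T(u)\le\frac{BD_0}{4}+\|u\|\Big(2B\log_2\Big(1+\frac{8\|u\|}{D_0}\Big)+4B+\frac{64V}{B}\Big).
\end{equation}

\emph{Tuning.} Run $M=\lceil\log_2(2T)\rceil$ such learners on the same feedback and play the sum of their iterates. Learner $i\in\{1,\dots,M\}$ uses $B^{(i)}=2^{i+4}(k+1)G$ and $D_0^{(i)}=4\epsilon G/(MB^{(i)})$. For any $i$, the regret of the sum against $u$ equals the regret of learner $i$ against $u$ plus the regrets of the others against $0$. Since $M\le T$ and $2^M\le4T$, the logarithm in \eqref{eq:one} is $O(\Lambda)$ for every learner. Therefore
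\[
R_T(u)\le\epsilon G+O\Big(\|u\|\min_i\big(B^{(i)}\Lambda+V/B^{(i)}\big)\Big).
\]
Take the least $i$ with $B^{(i)}\ge\sqrt{V/\Lambda}$, which exists because $B^{(M)}\ge G\sqrt T$. Then $V/B^{(i)}\le\sqrt{V\Lambda}$ and $B^{(i)}\le\max\big(32(k+1)G,\,2\sqrt{V/\Lambda}\big)$, and the claim follows.
\end{proof}

\end{document}
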